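# Combining a Model-based Controller and ML Advice over a Network: Signaling Cycles Make Distrust Irreversible

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented controller should fall back on a model-based controller while machine-learned (ML) advice is poor, and return to the advice when it improves. For a centralized linear system, Disturbance Response Control (DRC) makes this possible. We determine when it is possible, by any method, in a network of agents that communicate with delays. Draw an edge from agent $j$ to agent $k$ if an action of $j$ can reach $k$ through the plant sooner than a message can. For every pattern of delays, the minimax regret of combining two black-box controllers is $\Theta(\sqrt T)$ if this *signaling graph* is acyclic, and $\Theta(T)$ if it has a cycle. Without cycles, a local form of DRC rejoins the advice in bounded time and is $(1+\epsilon)$-competitive with both controllers. With a cycle, distrust can be irreversible: following the model-based controller for a single step forfeits a stabilizing, Lipschitz ML controller for good. This happens although the plant is stable and known, and every measurement reaches every agent after a bounded delay. For $L$-Lipschitz controllers, overcoming such a cycle takes an instantaneous side channel of $\Theta(\log L)$ bits per step.

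**Keywords:** Learning-augmented control, black-box policy, decentralized control, signaling

## 1. Introduction

Machine-learned controllers can outperform classical designs, but they are black boxes and sometimes fail. Learning-augmented control pairs such a controller with a model-based one and asks for the performance of whichever is better. An algorithm for this task must withdraw trust when the advice is poor and restore it when the advice improves.

Restoring trust is the harder part. In the policy of Li et al. (2022), confidence in the advice only decreases. Shen et al. (2024) removed this limitation for linear systems using the DRC parameterization of Simchowitz et al. (2020). They write both controllers as functions of the *natural states*, which do not depend on past actions. One can then compute, at any time, what the ML controller would be doing had it been in charge from the start. The same counterfactual computation underlies the sharp regret bounds of Xu (2026).

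This computation uses all past actions. In a power grid or a vehicle platoon, each agent hears from the others late. When one agent departs from the advice, its neighbor sees a perturbed measurement and cannot yet tell how much of it is due to the departure. The neighbor therefore miscomputes the advice, and its own error perturbs the next agent. Messages eventually explain every error, but by then new errors have been made. This raises the question: *In which networks can trust in a black-box controller be withdrawn and later restored?*

**Contributions.** We answer this question for every pattern of communication and propagation delays (Theorem 4). The answer depends only on whether the signaling graph has a cycle.

If the graph is acyclic, a local version of DRC reproduces the inputs of any black-box controller exactly after a bounded time, from any history (Theorem 5). The resulting policy is $(1+\epsilon)$-competitive with both controllers, up to an additive $O(1/\epsilon)$ (Theorem 6). It needs no continuity or contraction of the advice.

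Our main result is the converse. With a cycle, there is a plant and a fixed Lipschitz ML controller that no algorithm can rejoin after one step of distrust (Theorem 7). No algorithm then has sublinear regret, or a finite competitive ratio, against both controllers (Corollary 8). We also determine, up to constant factors, the rate of extra communication that removes the obstruction (Theorem 9).

**Related Work.** Our work connects learning-augmented control with the theory of information structures.

*Combining controllers.* Besides the works above, Li et al. (2023) switch among black-box controllers under bandit feedback. For a known centralized linear system, Xu (2026) obtains $O(\sqrt{T\log N})$ regret against $N$ general policies. That paper reduces control to online learning with switching costs, charging each switch the cost of recovering the new trajectory. Theorem 6 uses this type of reduction. What is new here is the determination of when recovery is possible in a network.

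*Information structures.* That actions can carry signals goes back to Witsenhausen (1968). The classical tractable cases are partially nested (Ho and Chu, 1972) and quadratically invariant (Rotkowitz and Lall, 2006) structures. Quadratic invariance is also necessary for the set of Youla parameters to be convex (Lessard and Lall, 2016). For delay constraints it holds when messages are at least as fast as the dynamics (Rotkowitz et al., 2010), which in our terms means that the signaling graph has no edges. The boundary we find lies strictly beyond this condition.

*Decentralized online control.* Ghai et al. (2022) obtain sublinear regret when agents observe one another's actions at each step. Ye et al. (2022) obtain $\sqrt T$ regret for learning decentralized linear quadratic regulators. Asghari et al. (2020) prove a linear lower bound that comes from an unknown parameter and the absence of communication. In our lower bound the model is known and all information is shared after a bounded delay.

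*Control with limited data rates.* Theorem 9 is in the spirit of the data-rate theorems (Tatikonda and Mitter, 2004; Nair et al., 2004), and its upper bound uses a zooming quantizer (Brockett and Liberzon, 2000). Our lower bound needs more than a count of bits, since agents that never leave the advice follow it exactly with no extra communication.

## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

There are $n$ agents. Agent $i$ measures $y^i_t$ and applies $u^i_t$, both of dimension at least one. The stacked vectors $y_t\in\mathbb R^{m_y}$ and $u_t\in\mathbb R^{m_u}$ obey the known linear plant

$$y_t=\nu_t+\sum_{q=1}^{t-1}G_q\,u_{t-q},\qquad t\ge1, \tag{1}$$

where $\nu_t$ is the *natural output*. For $x_{t+1}=Ax_t+Bu_t+w_t$ and $y_t=x_t$, we have $G_q=A^{q-1}B$, and $\nu_t$ is the natural state.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. As in Shen et al. (2024), the plant is stable and the actuators saturate:

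$$\gamma:=\sum_{q\ge1}q\|G_q\|<\infty,\qquad \|\nu_t\|\le W,\qquad\|u_t\|\le U,$$

with $W,U>0$. Every policy therefore keeps $\|y_t\|\le Y:=W+\gamma U$, and the issue is performance.

The stage cost is $c_t(y,u)=\sum_i c^i_t(y^i,u^i)$. On the box $\|y\|\le Y$, $\|u\|\le U$, it is convex and $1$-Lipschitz with values in $[0,1]$. An *instance* is a sequence $(\nu_t,c_t)_{t\ge1}$ fixed in advance.

Information travels from $i$ to $k$ in $d_{ki}\in\{0,\dots,D\}$ steps, where $D\ge1$, $d_{kk}=0$ and $d_{ki}\le d_{kj}+d_{ji}$. The *cone* of agent $k$ at time $t$ is

$$\mathcal K^k_t=\{(i,\tau):1\le\tau\le t-d_{ki}\}.$$

**Definition 1** *A **controller** $g$ is a family of measurable maps $g^k_t$, each taking any real values $(y^i_\tau)_{(i,\tau)\in\mathcal K^k_t}$ to an input of norm at most $U$. An **algorithm** chooses $u^k_t$ from these measurements, the costs $c^i_\tau$ with $\tau<t-d_{ki}$, and a random seed shared by all agents.*

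By the triangle inequality, agent $k$ at time $t$ also knows $u^j_r$ for every $(j,r)\in\mathcal K^k_t$. We are given two controllers, $g^{\rm ml}$ and $g^{\rm mb}$, and every agent can evaluate all their component maps. Let $(y^g_t,u^g_t)$ be the trajectory that $g$ produces when it runs from the start with the same $\nu$.

**Definition 2** *Let $\mathsf{Cost}$ denote the total cost over $T$ steps. The **regret** of an algorithm is*

$$\mathsf{Regret}(\mathsf{ALG})=\mathbb E\,\mathsf{Cost}(\mathsf{ALG})-\min\{\mathsf{Cost}(g^{\rm ml}),\mathsf{Cost}(g^{\rm mb})\}.$$

*The **minimax regret** of a plant is $\mathcal R_T=\sup_{g^{\rm ml},g^{\rm mb}}\inf_{\mathsf{ALG}}\sup_{\rm instance}\mathsf{Regret}(\mathsf{ALG})$.*

### 2.2. The signaling graph

Let $G^{ij}_q$ be the block of $G_q$ from $u^j$ to $y^i$. The propagation delay is $p_{ij}=\min\{q:G^{ij}_q\ne0\}\in\{1,2,\dots,\infty\}$. An action of $j$ first affects the measurements available to $k$ after

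$$s_{kj}=\min_i\,(p_{ij}+d_{ki}) \tag{2}$$

steps.

**Definition 3** *The **signaling graph** has an edge $j\to k$ if $s_{kj}<d_{kj}$. The edge is **unassisted** if $d_{lj}+s_{kl}>s_{kj}$ for every $l\ne j$.*

On an unassisted edge, no other agent can hear from $j$ and cancel an error of $j$ before $k$ sees it. Every edge is unassisted in the following standard settings.

- *Two agents.* There is a cycle when each agent affects the other's output sooner than it can send a message.
- *Delayed sharing*, where $d_{ki}=D$ for all $i\ne k$. For $j\neq k$, there is an edge $j\to k$ exactly when $p_{kj}<D$. A cascade is thus acyclic however slow the communication is.
- *Undirected graphs* with $p_{ij}=1+\operatorname{dist}(i,j)$ and $d_{ij}=c\cdot\operatorname{dist}(i,j)$ for an integer $c\ge3$. Any two neighbors form a cycle.

## 3. Main Results

**Theorem 4** *Fix the communication delays $d$ and the bounds $U,W$.*

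*(a) If the signaling graph of a plant is acyclic, then $\mathcal R_T=\Theta(\sqrt T)$. If it has a cycle of unassisted edges, then $\mathcal R_T=\Theta(T)$.*

*(b) Fix any pattern $p$ and any $\gamma_0>0$. Consider the supremum of $\mathcal R_T$ over plants with propagation delays at least $p$ and with $\gamma\le\gamma_0$. It is $\Theta(\sqrt T)$ if the signaling graph of $(p,d)$ is acyclic, and $\Theta(T)$ otherwise.*

Part (b) covers every delay pattern. Part (a) gives the dichotomy for every individual plant in the three settings above. The proof is in Appendix A.5.

We first localize DRC (Section 3.1) and use it to combine the controllers (Sections 3.2 and 3.3). We then turn to the lower bound (Section 3.4).

### 3.1. Local DRC

By (1), the counterfactual output of $g$ is $y^g_\tau=y_\tau+\sum_{r<\tau}G_{\tau-r}(u^g_r-u_r)$. At time $t$, agent $k$ evaluates this formula with the terms outside its cone dropped. For $(i,\tau)\in\mathcal K^k_t$, in increasing order of $\tau$, it computes

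$$\hat y^i_\tau=y^i_\tau+\sum_{(j,r)\in\mathcal K^k_t,\ r<\tau}G^{ij}_{\tau-r}(\hat u^j_r-u^j_r),\qquad \hat u^i_\tau=g^i_\tau(\hat y). \tag{3}$$

This is well defined because $\mathcal K^i_\tau\subseteq\mathcal K^k_t$. We write $\mathsf{Sim}^k_t(g)$ for the resulting $\hat u^k_t$. Its errors spread only along signaling edges, so in an acyclic graph they die out. The proof of the next theorem is in Appendix A.1.

**Theorem 5** *Suppose the signaling graph is acyclic, and let $g$ be any controller. If, after any history, every agent $k$ plays $\mathsf{Sim}^k_t(g)$ from time $t'$ on, then $u_t=u^g_t$ for all $t\ge t'+(n-1)D$.*

### 3.2. Proposed Algorithm

At time $t$, all agents know the outputs, inputs and costs before time $t-D$. They can therefore recover $\nu$ and compute

$$J^e_t=\sum_{\tau<t-D}c_\tau(y^e_\tau,u^e_\tau),\qquad e\in\{{\rm ml},{\rm mb}\}.$$

We use exponential weights to turn these values into a common confidence $\lambda_t$, which can both fall and rise.

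> **Algorithm 1: Local DRC with a shared confidence threshold (agent $k$)**
>
> **Data:** plant, delays, controllers $g^{\rm ml},g^{\rm mb}$, step size $\eta$
>
> 1. Draw $Z$ uniformly from $[0,1]$ using the shared seed.
> 2. **for** $t\ge1$ **do**
> 3. &emsp; $\lambda_t\leftarrow\big(1+\exp(\eta(J^{\rm ml}_t-J^{\rm mb}_t))\big)^{-1}$
> 4. &emsp; $e_t\leftarrow{\rm ml}$ if $Z<\lambda_t$, and $e_t\leftarrow{\rm mb}$ otherwise
> 5. &emsp; Apply $u^k_t=\mathsf{Sim}^k_t(g^{e_t})$
> 6. **end**

### 3.3. Regret Guarantees

**Theorem 6** *Suppose the signaling graph is acyclic. Let $C=(n+1)D+2U\gamma$, $\epsilon\in(0,1]$ and $\eta=\epsilon/(3C)$. For any two controllers and any instance, Algorithm 1 satisfies*

$$\mathbb E\,\mathsf{Cost}(\mathsf{ALG})\le(1+\epsilon)\min\{\mathsf{Cost}(g^{\rm ml}),\mathsf{Cost}(g^{\rm mb})\}+\frac{6C}{\epsilon}. \tag{4}$$

*In particular, for $T\ge C$, the choice $\epsilon=\sqrt{C/T}$ gives regret at most $7\sqrt{CT}$.*

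The proof is in Appendix A.2.

### 3.4. Irreversibility on Signaling Cycles

For the lower bound we take the simplest model-based controller for a stable plant, $g^{\rm mb}\equiv0$. The ML controller will act only at certain times $t_0<t_1<\cdots$.

For $h_0\in\{0,1,\dots,\infty\}$, define a random instance $\mathcal I(h_0)$. All coordinates of all $\nu_t$ are independent and uniform on $[W/2,W]$, and

$$c_t(y,u)=\alpha\|u-\theta_t\|_2^2,\qquad\theta_t=\begin{cases}0,&t\le t_{h_0},\\ u^{\rm ml}_t,&t>t_{h_0}.\end{cases}$$

Here $t_\infty=\infty$, and $\alpha=1/(4m_uU\max\{1,U\})$ normalizes the cost. The model-based controller is perfect until $t_{h_0}$, and the advice is perfect afterwards.

**Theorem 7** *Suppose the signaling graph has a cycle of unassisted edges, and let $\chi\in(0,1)$. There exist $\delta>0$, times $t_0<t_1<\cdots$ with gaps less than $D$, and a periodic, finite-memory, Lipschitz controller $g^{\rm ml}$ that obeys $\|u_t\|\le\|y_t\|/(2\gamma)$, with the following property. For every algorithm, every finite $h_0$ and every $K\ge1$, on $\mathcal I(h_0)$,*

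$$\frac1K\sum_{h=h_0+1}^{h_0+K}\mathbb P\big(\|u_{t_h}-u^{\rm ml}_{t_h}\|\le\delta\big)\ \le\ \mathbb P\big(\|u_{t_{h_0}}-u^{\rm mb}_{t_{h_0}}\|>\delta\big)+\chi+\frac1K. \tag{5}$$

An algorithm that follows the model-based controller at the single step $t_{h_0}$ thus matches the advice at no more than a $\chi$ fraction of the later times $t_h$, in expectation and in the long run. The algorithm may know $h_0$ and the full description of $g^{\rm ml}$. The controller does not depend on the horizon, and its gain bound makes the closed loop input-to-state stable by the small-gain theorem.

**Corollary 8** *For the controllers of Theorem 7 with $\chi=1/4$, the following hold.*

*(a) Every algorithm, even one tuned to $T$, has regret $\Omega(T)$ on some instance.*

*(b) Every algorithm for the infinite horizon has linearly growing expected cost either on $\mathcal I(\infty)$, where $g^{\rm mb}$ has zero cost, or on some $\mathcal I(h_0)$ with finite $h_0$, where $g^{\rm ml}$ has bounded total cost.*

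So no guarantee of the form (4) is possible, even with an arbitrary competitive ratio and an additive term $o(T)$.

The proofs are in Appendices A.3 and A.4. The ML controller passes a phase around the cycle and amplifies errors at each hop. The difficulty is that an algorithm can shape its own errors, and might slowly accumulate precision over many hops.

We rule this out by arguing backward in time. From a good guess of the phase at one hop, we construct a better guess at the previous hop. Each hop at which the algorithm matches the advice adds a fixed amount of precision, while the construction loses only a much smaller additive amount. Frequent matches would therefore give an extremely precise guess just after $t_{h_0}$, and the step of distrust makes that impossible.

## 4. Beyond Delayed Communication

A designer might try to break a cycle with a fast digital link. A *$b$-bit blackboard* lets the agents, after measuring $y_t$ and before acting, exchange $b$ bits in total by any interactive protocol. All agents see these bits at once.

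Call a controller *$L$-Lipschitz* if each $g^k_t$ is $L$-Lipschitz in the maximum norm. Let $b^*(L)$ be the least $b$ for which the minimax regret over $L$-Lipschitz controllers is $o(T)$.

**Theorem 9** *(a) For every plant, $b\ge m_uD^2(3+\log_2(1+L\gamma))$ suffices to achieve (4) for $L$-Lipschitz controllers, with $C=D+4U+6U\gamma$.*

*(b) Theorem 7 and Corollary 8 remain true with a $b$-bit blackboard. The Lipschitz constant of $g^{\rm ml}$ is then $\exp(O((1+b)/\chi))$.*

*Hence $b^*(L)=0$ if the signaling graph is acyclic, and $b^*(L)=\Theta(\log L)$ as $L\to\infty$ if it has a cycle of unassisted edges.*

The hidden constants depend on the plant, the delays, $U$ and $W$. The proof is in Appendix B.

## 5. Concluding Remarks

Whether a network can return to black-box advice is decided by its signaling graph. Without cycles, local DRC suffices. With a cycle, one step of distrust can be permanent, and no fixed data rate protects against all Lipschitz advice.

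We have not classified the individual plants in which every cycle contains an assisted edge. There, whether a third agent can cancel an error depends on the coefficients of the plant as well as on its delays. Unstable plants, the sharp constant in $b^*(L)$, and a lower bound for a fixed known cost also remain open.

## Appendix A. Proofs for Section 3

### A.1. Proof of Theorem 5

We first show that $\mathsf{Sim}^k_t(g)=u^{g,k}_t$ whenever $u^j_r=u^{g,j}_r$ for all edges $j\to k$ and all $t-D<r<t$.

Fix $(i,\tau)\in\mathcal K^k_t$, and consider a term $(j,r)$ dropped in (3) with $G^{ij}_{\tau-r}\ne0$. Then

$$t-d_{kj}<r\le\tau-p_{ij}\le t-s_{kj}.$$

So $j\to k$ is an edge and $t-D<r<t$, and the term vanishes. Induction on $\tau$ now gives $\hat y=y^g$ and $\hat u=u^g$ on the cone.

Let the depth of an agent be the length of the longest path that ends at it. An agent of depth $a$ has in-neighbors of depth at most $a-1$. By induction on $a$, it plays the input of $g$ at all times $t\ge t'+aD$. Depths are at most $n-1$. ∎

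### A.2. Proof of Theorem 6

Write $\ell^e_t=c_t(y^e_t,u^e_t)\in[0,1]$. These values, and hence the $\lambda_t$, do not depend on $Z$.

Consider a maximal interval, starting at $t'$, on which $e_t=e$. Its first $nD$ steps cost at most $nD$. At time $t=t'+nD+a$ in the interval, with $a\ge0$, Theorem 5 gives

$$u_t=u^e_t,\qquad\|y_t-y^e_t\|\le2U\sum_{q>a}\|G_q\|.$$

Summing over $a$, the cost of the interval exceeds the sum of its $\ell^e_t$ by at most $C_{\rm sw}=nD+2U\gamma$. Note that $C=D+C_{\rm sw}$.

Let $\pi_t(e)\propto\exp(-\eta\sum_{\tau<t}\ell^e_\tau)$, which is uniform for $t\le1$. Then $e_t$ has law $\pi_{t-D}$. Put $M=\sum_{t\le T}\langle\pi_t,\ell_t\rangle$, and let $J^*$ be the cost of the better controller. The Hedge bound of Freund and Schapire (1997) gives

$$M\le\frac{\eta J^*+\log2}{1-e^{-\eta}}\le(1+\eta)\Big(J^*+\frac{\log2}\eta\Big).$$

Since $\pi_{t+1}(e)\ge\pi_t(e)(1-\eta\ell^e_t)$, the total variation distance between $\pi_t$ and $\pi_{t+1}$ is at most $\eta\langle\pi_t,\ell_t\rangle$. Hence $\sum_t\langle\pi_{t-D},\ell_t\rangle\le(1+\eta D)M$. Also, the expected number of switches is $\sum_{t<T}|\lambda_{t+1}-\lambda_t|\le\eta M$. Therefore

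$$\mathbb E\,\mathsf{Cost}(\mathsf{ALG})\le(1+\eta C)M+C\le(1+3\eta C)\Big(J^*+\frac{\log 2}\eta\Big)+C\le(1+\epsilon)J^*+\frac{6C}\epsilon.$$

The regret bound follows from $J^*\le T$. ∎

### A.3. Proof of Theorem 7

We allow a $b$-bit blackboard throughout. Theorem 7 is the case $b=0$. Since (5) is linear in the probabilities, we may fix the seed and assume that the algorithm is deterministic. An algorithm with a finite horizon is extended by zero inputs.

**Notation.** Logarithms are natural. Let $[x]$ be $x$ clipped to $[-1,1]$, and let $|x|_\circ$ be the distance from $x$ to $2\pi\mathbb Z$. For a random variable $X\in[-Y,Y]$ and a random element $Z$, define

$$\Delta(X\mid Z)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid Z)\,\big\|\,\mathrm{Unif}[-Y,Y]\big)\ge0.$$

The chain rule gives $\Delta(X\mid Z,Z')=\Delta(X\mid Z)+I(X;Z'\mid Z)$, where $I$ is mutual information.

For $x,x'\in[0,\pi]$ we have $|\cos x-\cos x'|\ge2\sin^2\frac{x-x'}2\ge2(x-x')^2/\pi^2$. Equivalently,

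$$|\arccos z-\arccos z'|\le\pi\sqrt{|z-z'|/2}\qquad\text{for }z,z'\in[-1,1]. \tag{6}$$

#### The ML controller

Extend the cycle periodically to $(j_h)_{h\in\mathbb Z}$. Set $t_0=D+1$ and $t_h=t_{h-1}+s_{j_hj_{h-1}}$ for $h\ge1$. The gaps lie between $1$ and $D-1$.

For the edge $j_{h-1}\to j_h$, choose $i_h$ attaining the minimum in (2), taking $i_h=j_h$ if possible. With $p=p_{i_hj_{h-1}}$, choose a nonzero entry $\Gamma_h$ of $G_p^{i_hj_{h-1}}$. Its column is the *actuator* of $j_{h-1}$, and its row is the *sensor* of this edge. Make these choices periodically.

For $h\ge0$, define an output coordinate $\xi_h$ and a reading $R_h$ as follows.

- If $i_h=j_h$, then $\xi_h$ is the sensor at time $t_h$, and $R_h=\xi_h$.
- Otherwise, $\xi_h$ is the first coordinate of $y^{j_h}_{t_h}$, and $R_h$ is $\xi_h$ plus the sensor at time $t_h-d_{j_hi_h}$.

Agent $j_h$ knows $R_h$ at time $t_h$. In the second case $p_{j_hj_{h-1}}>s_{j_hj_{h-1}}$, so $u^{j_{h-1}}_{t_{h-1}}$ does not appear in the expression (1) for $\xi_h$. Thus, in both cases and for $h\geq1$, this input enters $R_h$ through a single row of $G_p$, and its actuator coordinate has coefficient $\Gamma_h$.

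Let $\sigma=W/2$ and $\kappa=\min\{U,\sigma/(4\gamma)\}$, and set

$$B_0=D\big(m_y\log(2Y/\sigma)+b\big),\qquad B=B_0+3,\qquad C_1=12B+28,\qquad\mu=2C_1/\chi.$$

Let $\omega$ be the least multiple of $\pi/Y$ with $\omega\kappa\min_h|\Gamma_h|\ge\frac\pi2e^\mu$, and let

$$\delta=\min\{\kappa e^{-2\mu}/5,\ e^{-\mu}/(\omega\gamma)\}.$$

Under $g^{\rm ml}$, agent $j_h$ applies $\kappa\,[2\xi_h/\sigma]\cos(\omega R_h)$ to its actuator at time $t_h$. All other inputs are zero.

This controller is periodic, has finite memory, and obeys $\|u_t\|\le\|y_t\|/(2\gamma)$. Its Lipschitz constant is at most $2\kappa(\omega+1/\sigma)=\exp(O((1+b)/\chi))$.

On our instances, every coordinate of $y^{\rm ml}_t$ is at least $\sigma-\gamma\kappa\ge\sigma/2$, so the clipped factor equals $1$. The counterfactual action at time $t_h$ is therefore

$$\kappa\cos\Phi_h,\qquad\text{where }\Phi_h:=\omega R^{\rm ml}_h.$$

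From now on, $\xi_h$ and $R_h$ refer to the trajectory of the algorithm.

#### What the agents know

For $h\ge1$, let $S_h$ consist of all outputs and blackboard bits up to time $t_h$, **except the single scalar $\xi_{h-1}$**.

**Lemma 10** *For every $h\ge0$:*

*(a) The input $u^{j_{h+1}}_{t_{h+1}}$ is a function of $S_{h+1}$.*

*(b) There are functions $\varphi_h,\psi_h$ of $S_{h+1}$, a constant $\beta_h$ with $|\beta_h|\ge\frac\pi2e^\mu$, and a constant vector $w_h$ with $\|w_h\|_1\le\gamma$, such that*

$$\Phi_h=\omega\xi_h+\varphi_h,\qquad\Phi_{h+1}=\beta_h\cos\Phi_h-\omega\langle w_h,u^{j_h}_{t_h}\rangle+\psi_h. \tag{7}$$

*(c) $\Delta(\xi_h\mid S_{h+1})\le B_0$.*

**Proof** By induction on $t$, the outputs up to time $t$ determine everything else up to time $t$: the natural outputs, the ML trajectory, the costs, the bits and the inputs. So $S_{h+1}$ determines everything before $t_h$. Among the local costs at times in $[t_h,t_{h+1})$, only $c^{j_h}_{t_h}$ is random.

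Agent $l$ sees neither this cost nor $\xi_h$ before time $t_h+d_{lj_h}$. Hence

$$u^l_\tau\text{ is a function of }S_{h+1}\quad\text{if }\tau\le t_{h+1}\text{ and }\tau<t_h+d_{lj_h}. \tag{8}$$

Part (a) follows because $j_h\to j_{h+1}$ is an edge.

For (b), the difference $R^{\rm ml}_h-R_h$ depends only on inputs before $t_h$. Also, $R_h-\xi_h$ is either zero or an output contained in $S_{h+1}$. This gives the first identity.

Next, $R_{h+1}$ consists of outputs after $t_h$, so it is a function of $S_{h+1}$. The difference $R^{\rm ml}_{h+1}-R_{h+1}$ is linear in the vectors $u^{{\rm ml},l}_\tau-u^l_\tau$ with $\tau\le t_{h+1}-s_{j_{h+1}l}$. For $l=j_h$, this condition says $\tau\le t_h$. For $l\ne j_h$, it implies $\tau<t_h+d_{lj_h}$, because the edge is unassisted.

By (8), every input of the algorithm that contributes, other than $u^{j_h}_{t_h}$, is a function of $S_{h+1}$. The corresponding ML inputs are zero or occur before $t_h$. This gives the second identity, with $\beta_h=\omega\kappa\Gamma_{h+1}$.

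For (c), each $y_t$ is $\nu_t$ plus a function of earlier outputs. Condition on the outputs before $t_h$. The $N\le m_yD$ output coordinates at times $t_h,\dots,t_{h+1}$ then have a joint density at most $\sigma^{-N}$ on $[-Y,Y]^N$. Their divergence from the uniform law is at most $N\log(2Y/\sigma)$. By the chain rule, the same bound holds for $\xi_h$ given all other outputs up to $t_{h+1}$. The bits written at times $t_h,\dots,t_{h+1}$ add at most $Db\log2$. ∎

#### Two probabilistic lemmas

**Lemma 11** *Let $X\in[-Y,Y]$, and let $\rho,\vartheta,c$ be real functions of $Z$. There is a random variable $\Omega\ge0$ with $\mathbb E\,\Omega\le4\Delta(X\mid Z)+7$ and*

$$|\rho\sin(\omega X+\vartheta)-c|_\circ\ge e^{-\Omega}\min\{1,|\rho|\}.$$

**Proof** Let $\Omega$ be the least value in $[0,\infty]$ for which the inequality holds. It is $0$ when $\rho=0$.

First fix $\rho\ne0$, $\vartheta$ and $c$, and let $X$ be uniform. Since $\omega Y\in\pi\mathbb Z$, the variable $z=\sin(\omega X+\vartheta)$ has the arcsine law. For $x\in(0,1]$, the condition $|\rho z-c|_\circ\le x\min\{1,|\rho|\}$ describes intervals of a common length $\ell\le2x$, repeated with a period $P$ such that $\ell/P\le x/\pi$.

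The arcsine density increases with $|z|$. So an interval $[a,a+\ell]$ with $a\ge0$ and $a+P\le1$ has at most $\ell/P$ times the probability of $[a,a+P]$. The mirror statement holds on $[-1,0]$. These cells do not overlap, so such intervals have total probability at most $x/\pi$.

At most three other intervals meet $[-1,1]$, and each has probability at most $\sqrt x$ by (6). The total probability is therefore at most $4\sqrt x$. It follows that

$$\mathbb E\,e^{\Omega/4}\le1+\int_1^\infty4v^{-2}\,dv=5.$$

For general $X$, apply the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ conditionally on $Z$, with $f=\Omega/4$ and $Q$ uniform. Finally, $4\log5\le7$. ∎

The next lemma produces a second copy of $V$ that has no larger error and shares only a constant amount of information with the first. Subtracting two copies to cancel an unknown function is a familiar device in sublevel set estimates (Carbery et al., 1999). With independent copies, the Cauchy–Schwarz step would lose a square root at every hop. The coupling below avoids that loss.

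**Lemma 12** *Let $X\in[-Y,Y]$, let $H$ and $V$ be random vectors, and let $\mathrm{err}$ be a real measurable function. On an extension of the probability space, there is a random vector $V'$ such that*

$$\mathrm{err}(X,H,V')\le\mathrm{err}(X,H,V)\quad\text{a.s.},$$

$$I(V;V'\mid X,H)\le\log4,\qquad\Delta(X\mid H,V,V')\le3\Delta(X\mid H,V)+5.$$

**Proof** Let $Q$ be the conditional quantile rank of $\mathrm{err}(X,H,V)$ given $(X,H)$, with ties broken by an independent uniform variable. Given $(X,H)$, the rank $Q$ is uniform on $(0,1)$, and a smaller rank implies an error that is no larger.

Put $J=\lceil\log_2(1/Q)\rceil$. Then $J$ is independent of $(X,H)$, satisfies $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, and has entropy $\log4$.

When $J=j$, draw $V'$ afresh from the conditional law of $V$ given $(X,H)$ and $J=j+1$. This copy has rank below $2^{-j}\le Q$, which proves the first claim. The copies are independent given $(X,H,J)$, so

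$$I(V;V'\mid X,H)\le I(J;V'\mid X,H)\le\log4.$$

For the last claim, let $\iota_j=I(X;V\mid H,J=j)$. The law of $(X,H,V')$ given $J=j$ equals the law of $(X,H,V)$ given $J=j+1$. Hence

$$I(X;V'\mid H,J)=\sum_{j\ge1}2^{-j}\iota_{j+1}\le2I(X;V\mid H,J).$$

By the independence of $J$ from $(X,H)$ and the conditional independence of the copies,

$$\begin{aligned}I(X;V,V'\mid H)&\le I(X;V,V'\mid H,J)\le I(X;V\mid H,J)+I(X;V'\mid H,J)\\&\le3I(X;V\mid H,J)\le3I(X;V\mid H)+3\log4.\end{aligned}$$

Add $\Delta(X\mid H)\ge0$ to both sides and use $3\log4\le5$. ∎

#### Moving precision backward in time

A *guess* at hop $h\ge1$ is a real random variable $\hat\Phi$, defined on any extension of the probability space, such that

$$\Delta(\xi_{h-1}\mid S_h,\hat\Phi)\le B.$$

Constants are guesses by Lemma 10(c). For $a\ge0$, define the truncated precision and its best expected value:

$$F_a(x)=\min\{a,\log_+(1/|x|_\circ)\},\qquad\Lambda_h(a)=\sup_{\text{guesses }\hat\Phi}\mathbb E\,F_a(\Phi_h-\hat\Phi).$$

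Let $E_h$ be the event $\|u_{t_h}-u^{\rm ml}_{t_h}\|\le\delta$.

**Lemma 13** *For $h\ge1$ and $a\ge0$,*

$$\Lambda_h(a+\mu)\ge\Lambda_{h+1}(a)+\mu\,\mathbb P(E_h)-C_1.$$

**Proof** Let $\hat\Phi$ be a guess at hop $h+1$. Put $X=\xi_h$ and $V=(S_{h+1},\hat\Phi)$, and let $H$ be $S_h$ with $\xi_h$ removed. Then $S_h=(X,H)$, both $H$ and $\xi_{h-1}$ are functions of $V$, and $\Delta(X\mid H,V)\le B$.

By Lemma 10(a), the term $-\omega\langle w_h,u^{j_h}_{t_h}\rangle$ is a function $f(X,H)$. So (7) gives

$$|\Phi_{h+1}-\hat\Phi|_\circ=\big|\beta_h\cos(\omega X+\varphi(V))+f(X,H)-c(V)\big|_\circ=:\mathrm{err}(X,H,V),$$

where $\varphi(V)=\varphi_h$ and $c(V)=\hat\Phi-\psi_h$.

Take $V'$ from Lemma 12, and write $\varphi=\varphi(V)$ and $\varphi'=\varphi(V')$. Subtracting the two expressions inside $|\cdot|_\circ$ cancels $f(X,H)$ and leaves

$$\Big|\rho\sin\Big(\omega X+\frac{\varphi+\varphi'}2\Big)-c(V)+c(V')\Big|_\circ\le2|\Phi_{h+1}-\hat\Phi|_\circ,\qquad\rho=-2\beta_h\sin\frac{\varphi-\varphi'}2.$$

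Since $|\sin(x/2)|\ge|x|_\circ/\pi$, we have $|\rho|\ge e^\mu|\varphi-\varphi'|_\circ$.

Apply Lemma 11 with $Z=(H,V,V')$. It gives a variable $\Omega$ with $\mathbb E\,\Omega\le12B+27$ and

$$2|\Phi_{h+1}-\hat\Phi|_\circ\ge e^{-\Omega}\min\{1,e^\mu|\varphi-\varphi'|_\circ\}.$$

The function $(F_{a+\mu}-F_\mu)(x)=\min\{a,(\log(1/|x|_\circ)-\mu)_+\}$ is nonincreasing in $|x|_\circ$. Taking logarithms and expectations in the last display gives

$$\mathbb E\,F_a(\Phi_{h+1}-\hat\Phi)\le C_1+\mathbb E\,(F_{a+\mu}-F_\mu)(\varphi-\varphi'). \tag{9}$$

We now build a guess at hop $h$. Let $v$ be the actuator coordinate of $u^{j_h}_{t_h}$. Let $\Phi^*$ be whichever of

$$\omega X+\varphi',\qquad\arccos[v/\kappa],\qquad-\arccos[v/\kappa]$$

is closest to $\Phi_h$ in $|\cdot|_\circ$. All three candidates are functions of $(S_h,V')$. Therefore

$$\Delta(\xi_{h-1}\mid S_h,\Phi^*)\le\Delta(\xi_{h-1}\mid S_h)+I(V;V'\mid X,H)+\log3\le B_0+\log12\le B.$$

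So $\Phi^*$ is a guess. In particular, the information allowed to a guess does not grow from hop to hop.

The first candidate shows that $|\Phi_h-\Phi^*|_\circ\le|\varphi-\varphi'|_\circ$. On $E_h$ we have $|[v/\kappa]-\cos\Phi_h|\le e^{-2\mu}/5$. By (6), one of the other two candidates is then within $e^{-\mu}$ of $\Phi_h$, so $F_\mu(\Phi_h-\Phi^*)=\mu$. Hence

$$F_{a+\mu}(\Phi_h-\Phi^*)\ge(F_{a+\mu}-F_\mu)(\varphi-\varphi')+\mu\mathbf 1_{E_h}.$$

Take expectations, apply (9), and take the supremum over $\hat\Phi$. ∎

The last lemma shows that one step of distrust destroys precision.

**Lemma 14** *For $h_0\ge0$ and $K\ge1$,*

$$\Lambda_{h_0+1}(K\mu)\le\mu+K\mu\,\mathbb P(\|u_{t_{h_0}}\|>\delta)+KC_1.$$

**Proof** Let $\hat\Phi$ be a guess at hop $h_0+1$. Let $E$ be the event that both $\|u_{t_{h_0}}\|\le\delta$ and $|\Phi_{h_0+1}-\hat\Phi|_\circ\le e^{-\mu}$. Since $\omega\gamma\delta\le e^{-\mu}$, identity (7) shows that on $E$,

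$$|\beta_{h_0}\cos(\omega\xi_{h_0}+\varphi_{h_0})+\psi_{h_0}-\hat\Phi|_\circ\le2e^{-\mu}.$$

Apply Lemma 11 with $X=\xi_{h_0}$, $Z=(S_{h_0+1},\hat\Phi)$ and $\rho=\beta_{h_0}$. Since $|\rho|\ge1$, we have $\Omega\ge\mu-\log2$ on $E$. Hence $\mu\,\mathbb P(E)\le4B+8\le C_1$.

The claim follows by taking expectations in

$$F_{K\mu}(\Phi_{h_0+1}-\hat\Phi)\le\mu+K\mu\big(\mathbf 1\{\|u_{t_{h_0}}\|>\delta\}+\mathbf 1_E\big).\qquad∎$$

To finish the proof of Theorem 7, start from $\Lambda_{h_0+K+1}(0)=0$ and apply Lemma 13 for $h=h_0+K,\dots,h_0+1$. Together with Lemma 14, this gives

$$\mu\sum_{h=h_0+1}^{h_0+K}\mathbb P(E_h)-KC_1\le\Lambda_{h_0+1}(K\mu)\le\mu+K\mu\,\mathbb P(\|u_{t_{h_0}}\|>\delta)+KC_1.$$

Dividing by $K\mu$ and using $2C_1/\mu=\chi$ yields (5). ∎

### A.4. Proof of Corollary 8

The instances $\mathcal I(h_0)$ and $\mathcal I(\infty)$ agree up to time $t_{h_0}$. So $P_{h_0}:=\mathbb P(\|u_{t_{h_0}}\|>\delta)$ is the same on both.

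If $P_{h_0}\le1/2$, then by (5) the expected cost on $\mathcal I(h_0)$ over the next $K$ hops is at least $\alpha\delta^2(K/4-1)$. The total cost of $g^{\rm ml}$ on this instance is at most $\alpha\kappa^2(h_0+1)$.

If $P_{h_0}>1/2$, the expected cost on $\mathcal I(\infty)$ at time $t_{h_0}$ is at least $\alpha\delta^2/2$, while $g^{\rm mb}$ pays nothing. Either the first case occurs for some $h_0$ or the second occurs for all of them. This proves (b).

For (a), let $t_N$ be the last hop time within the horizon, so $N=\Omega(T)$. Put $\zeta=\delta^2/(16\kappa^2)\le1/2$.

- If $P_{h_0}>1/2$ for all $h_0\le\zeta N$, the expected regret on $\mathcal I(\infty)$ is at least $\alpha\delta^2\zeta N/2$.
- Otherwise, take $h_0\le\zeta N$ with $P_{h_0}\le1/2$, and let $K=N-h_0\ge N/2$. The expected regret on $\mathcal I(h_0)$ is at least $\alpha\delta^2N/16-\alpha(\delta^2+\kappa^2)$.

In either case, some realization of the instance has regret $\Omega(T)$. ∎

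### A.5. Proof of Theorem 4

The bound $\mathcal R_T\le T$ is trivial. The bound $\mathcal R_T=\Omega(\sqrt T)$ is the usual random-sign argument. Let the two controllers hold one input coordinate $v$ at $+U$ and $-U$. Let the cost be a small constant times $U+\varsigma_tv$, with independent uniform signs $\varsigma_t$. Every algorithm then has expected regret proportional to $\mathbb E|\sum_t\varsigma_t|=\Omega(\sqrt T)$.

Part (a) now follows from Theorem 6 and Corollary 8.

For (b), increasing propagation delays only removes edges. So the acyclic case follows from Theorem 6, whose constant is uniform over the class.

Suppose the graph of $(p,d)$ has a cycle. Take a shortest one. For each of its edges $j\to k$, keep one pair $(i,j)$ with $p_{ij}+d_{ki}<d_{kj}$. Let the plant have one nonzero entry in $G^{ij}_{p_{ij}}$ for each kept pair and no other nonzero entries, scaled so that $\gamma\le\gamma_0$.

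The signaling graph of this plant is a subgraph of the original one and still contains the cycle. Only agents on the cycle have outgoing edges.

Suppose that in this plant an edge $j\to k$ of the cycle is assisted by some $l\ne j$. Then

$$d_{lj}+s_{kl}\le s_{kj}<d_{kj}\le d_{kl}+d_{lj},$$

so $l\to k$ is an edge. Thus $l$ lies on the cycle and differs from both $j$ and $k$. The edge $l\to k$ then closes a shorter cycle, which is a contradiction. So all edges of the cycle are unassisted, and part (a) applies. ∎

## Appendix B. Proof of Theorem 9

Part (b) was proved in Appendices A.3 and A.4.

For (a), we keep Algorithm 1 and replace line 5. Consider a maximal interval, starting at $t'$, on which the controller $g$ is selected. Put

$$\epsilon_\tau=u^g_\tau-u_\tau,\qquad r_\tau=2U\cdot2^{-(\tau-t')}.$$

We maintain $\|\epsilon_\tau\|\le r_\tau$ until the interval ends. This holds trivially for $\tau\le t'$.

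At time $t$, all agents know $\epsilon_\tau$ exactly for $\tau\le t-D$, and they set $\hat\epsilon_\tau=\epsilon_\tau$ there. Let $\varrho=r_t(1+L\gamma)^{-D}$. For the positive times $\tau=t-D+1,\dots,t$ in order, each agent $j$ does the following.

1. It forms $\hat y_{\tau'}=y_{\tau'}+\sum_qG_q\hat\epsilon_{\tau'-q}$ on the cone $\mathcal K^j_\tau$, and evaluates $g^j_\tau(\hat y)$.
2. If $\tau<t$, it clips $g^j_\tau(\hat y)-u^j_\tau$ coordinatewise to $[-r_\tau,r_\tau]$, rounds to the nearest multiple of $\varrho$, and posts the result as $\hat\epsilon^j_\tau$.
3. If $\tau=t$, it applies $g^j_t(\hat y)$.

Let $x_a$ be the largest error in the posted values after $a$ rounds. Clipping does not increase the error, so $x_0=0$ and $x_a\le L\gamma x_{a-1}+\varrho$. The applied input therefore has error at most $\varrho(1+L\gamma)^D=r_t$, as required.

Fewer than $m_uD$ numbers are posted at each time. Each takes at most $2r_\tau/\varrho+2\le2^{D+1}(1+L\gamma)^D$ values. So $m_uD^2(3+\log_2(1+L\gamma))$ bits suffice.

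Over the interval, the input errors sum to at most $4U$. The output errors that they cause sum to at most $4U\gamma$, and those caused by inputs before $t'$ sum to at most $2U\gamma$. Thus the analysis of Appendix A.2 applies with $C_{\rm sw}=4U+6U\gamma$, which proves (a).

Finally, Theorem 6 gives $b^*(L)=0$ for acyclic graphs. With a cycle of unassisted edges, part (a) gives $b^*(L)=O(\log L)$, and part (b) with $\chi=1/4$ gives $b^*(L)=\Omega(\log L)$. ∎
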